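# Matching Min-plus Bounds on the Age-of-Information and the Optimal Update Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information of fixed-length updates that cross a series of lossless first-come first-served links whose rates are jointly stationary. No moment condition or independence between links is needed. For periodic and Poisson updates independent of the links, the violation probability at the worst single time scale is a lower bound on the age tail. We show that it becomes an upper bound once the age threshold and the update interval are stretched by $1+\eta$ and the probability is multiplied by $O(\eta^{-1}\ln(2/\eta))$. For periodic updates this order is best possible. Up to losses of the same kind, an explicit update interval is optimal among all update processes that are independent of the links. For independent finite-state Markov links, at least one with an outage state, we obtain asymptotically exact results for large thresholds. The best deterministic schedule, at its worst time instant, violates the threshold as often as a batch of two packets sent into an empty network. For these links we also find the interval that is asymptotically optimal on time average, and show that feedback cannot improve the first two terms of the optimal age quantile.

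## I. Introduction

A controller that acts on remote sensor data needs a guarantee on how old those data are. The age of information (AoI) $\Delta(t)$ is the time since the newest update at the receiver was generated [1]. In a queueing network it is large when updates are rare, and also when they are so frequent that they delay each other [2]. One therefore wants to know the violation probability $\mathsf P[\Delta(t)>x]$ and the update interval $w$ that minimizes it.

Much of the literature concerns averages, see the survey [3]. The age distribution is known for several single-server queues [4], and periodic updates minimize the mean age of a G/M/1 queue with given rates [5]. Martingales have been applied to the peak age under independent service times [6]. Refined tail bounds for the delay, rather than the age, are developed in [7], [8].

Three works are closest to ours. Noroozi and Fidler [9] formulate the age in the min-plus network calculus. They derive a linear service envelope $[rt-b]_+$ from a bound on the moment generating function, obtain the age bound $w+(b+l)/r$ for periodic packets of length $l$, and treat Poisson updates similarly. Fidler, Champati, Widmer and Noroozi [10] tighten these bounds using independence and envelopes obtained from Doob's inequality. Champati, Al-Zubaidy and Gross [11] use a union bound for periodic updates in tandems with independent service times. These works select $w$ by minimizing an upper bound. This leaves open how far the bound is from the truth and whether another update process could do much better.

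We answer both questions for packets of fixed length in lossless first-come first-served (fcfs) tandems with jointly stationary link rates. Let $\bar F_k(y)$ be the probability that a batch of $k$ packets needs more than time $y$ to cross the empty network, and let $P_{\sup}(x,w)=\sup_t\mathsf P[\Delta(t)>x]$ for periodic updates. With $\Lambda(x,w)=\sup_{k\ge1}\bar F_k(x+(k-2)w)$, Theorem 1 states that for $0<\eta\le1$

$$\Lambda(x,w)\le P_{\sup}(x,w)\le C_\eta\,\Lambda\Big(\frac{x}{1+\eta},\frac{w}{1+\eta}\Big).$$

The constant $C_\eta$ depends on $\eta$ alone, and its order is optimal. Heavy-tailed outages, long memory and dependent links are all allowed. Theorem 3 is the counterpart for Poisson updates. Theorem 4 is a converse for every update process that is independent of the links, and yields an explicit near-optimal interval.

For independent finite-state Markov links with an outage state, Theorem 2 gives $\inf_wP_{\sup}(x,w)\sim\bar F_2(x)$ as $x\to\infty$. For the on-off channel of [9], the bounds of [9] and [10] exceed this value by an unbounded factor, whichever valid linear envelope they use. Theorem 5 treats time averages and feedback for the same class of Markov links.

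Several ingredients are borrowed. The tagged-packet description of the age and the resulting union bound appear in [11]. Keeping only the dominant time scale is a classical large deviations device [12]. Geometrically spaced time scales were used for envelopes in [13], and serving packets in batches to bound a monotone network is an idea of Baccelli and Foss, see [14]. We combine these with the maximal ergodic inequality, which controls all long time scales at once.

Sec. II gives the model and the exact worst case. Sec. III treats periodic updates under stationary and Markov service. Sec. IV covers Poisson updates and the converses, Sec. V priority scheduling, and Sec. VI concludes.

## II. Exact Min-Plus AoI Model

A source generates packets of length $l>0$ at times $0\le T_A(1)\le T_A(2)\le\cdots$, finitely many in each bounded interval. If it stops, the remaining times are infinite. The packets cross $H\ge1$ lossless, work-conserving fcfs links that are empty at time zero. A link forwards a packet once it is complete.

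Link $h$ offers a locally integrable rate $c_h(t)\ge0$, $t\in\mathbb R$, and the service $S_h(s,t)=\int_s^tc_h(u)\,du$. We speak of a *stationary network* if the rates are jointly stationary and $S_h(0,\infty)=\infty$ almost surely for each $h$. This is assumed throughout. Generation times are independent of the rates, except where we consider feedback.

### A. Service Process

Let $\Phi_h^j(s)=\inf\{t:S_h(s,t)\ge jl\}$. This map is non-decreasing and is the $j$-fold iterate of $\Phi_h^1$. Packet $n$ leaves link $h$ at

$$T_h(n)=\Phi^1_h(\max\{T_h(n-1),T_{h-1}(n)\}),$$

where $T_0=T_A$ and $T_h(0)=0$. Non-decreasing maps commute with maxima, so the delivery time $T_D=T_H$ is

$$T_D(n)=\max_{1\le k\le n}\big\{T_A(n-k+1)+G_k(T_A(n-k+1))\big\},\tag{1}$$

where

$$s+G_k(s)=\max_{\substack{k_1,\dots,k_H\ge1\\ k_1+\dots+k_H=k+H-1}}\Phi_H^{k_H}\circ\dots\circ\Phi_1^{k_1}(s).\tag{2}$$

Thus $G_k(s)$ is the time needed to deliver $k$ packets released together at time $s$ into the empty network.

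Let $N(s,t)$ be the number of $k\ge1$ with $s+G_k(s)\le t$. It is non-increasing in $s$, non-decreasing in $t$, and zero for $t\le s$. For one link, $N(s,t)=\lfloor S_1(s,t)/l\rfloor$. If $A(\tau)$ counts the packets generated before $\tau$ and $D(t)$ those delivered by $t$, then (1) says

$$D(t)=\min_{\tau\in[0,t]}\{A(\tau)+N(\tau,t)\}.$$

So $N$ is an exact min-plus service process that includes packetization.

Release $N(s,\tau)$ packets at $s$ and $N(\tau,t)$ more at $\tau$. The second batch finds the network empty, so all packets are delivered by $t$. Releasing it earlier cannot postpone a delivery. Hence

$$N(s,t)\ge N(s,\tau)+N(\tau,t),\qquad s\le\tau\le t.\tag{3}$$

By stationarity, the function

$$\bar F_k(y)=\mathsf P[G_k(s)>y]=\mathsf P[N(s,s+y)<k]$$

does not depend on $s$. It is non-increasing and right-continuous, and equals one for $y\le0$. For $0\le\varepsilon<1$, define the quantile $q_\varepsilon(k)=\inf\{y:\bar F_k(y)\le\varepsilon\}$, which is finite if $\varepsilon>0$.

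### B. Violation of an Age Threshold

The age is $\Delta(t)=t-\max\{T_A(n):T_D(n)\le t\}$, with the maximum of the empty set taken as zero. Let $t>x>0$, and let $n$ be the first packet with $T_A(n)\ge t-x$. The age exceeds $x$ exactly if this packet has not been delivered by $t$. By (1),

$$\Delta(t)>x\iff\exists k\in\{1,\dots,n\}:\ N(T_A(n-k+1),t)<k.\tag{4}$$

We use two measures of violation:

$$P_{\sup}(x)=\sup_{t\ge0}\mathsf P[\Delta(t)>x],\qquad P_{\rm av}(x)=\liminf_{T\to\infty}\frac1T\int_0^T\mathsf P[\Delta(t)>x]\,dt.$$

The first is the criterion of [9], and $P_{\rm av}\le P_{\sup}$.

For periodic updates $T_A(n)=(n-1)w$, we add $w$ as a second argument. Here $t-T_A(n-k+1)>x+(k-2)w$, and equality is approached as $t-x\downarrow T_A(n-1)$. Keeping one event of (4), or adding all of them as in [11], gives

$$\Lambda(x,w):=\sup_{k\ge1}\bar F_k(x+(k-2)w)\ \le\ P_{\sup}(x,w)\ \le\ \sum_{k\ge1}\bar F_k(x+(k-2)w).\tag{5}$$

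### C. Worst-Case Analysis

We have $\Lambda(x,w)\le\varepsilon$ if and only if $x$ is at least

$$X_\varepsilon(w)=\sup_{k\ge1}\{q_\varepsilon(k)-(k-2)w\}.\tag{6}$$

The two sides of (5) vanish together, so $X_0(w)$ is the exact worst-case age.

To minimize (6) when $q_\varepsilon(1)<\infty$, put

$$s_k=\frac{q_\varepsilon(k)-q_\varepsilon(1)}{k-1},\qquad w_\varepsilon=\sup_{k\ge2}s_k.$$

For $w\ge w_\varepsilon$, the supremum in (6) is attained at $k=1$ and equals $q_\varepsilon(1)+w$. For $w<w_\varepsilon$, each $k$ with $s_k>w$ contributes $q_\varepsilon(1)+s_k+(k-2)(s_k-w)\ge q_\varepsilon(1)+s_k$. Therefore

$$\inf_{w>0}X_\varepsilon(w)=\Gamma_\varepsilon:=q_\varepsilon(1)+w_\varepsilon=\sup_{k\ge2}\frac{(k-2)q_\varepsilon(1)+q_\varepsilon(k)}{k-1},\tag{7}$$

and $w=w_\varepsilon$ attains the infimum if it is finite. We set $\Gamma_0=\infty$ if $q_0(1)=\infty$. A link of constant rate $c$ gives $w_0=l/c$ and $\Gamma_0=2l/c$, the value found in [9].

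## III. Stationary Service

The series in (5) can diverge. This happens whenever $\mathsf P[S_1(0,y)=0]$ is not integrable in $y$, for example on an alternating renewal link whose outages have infinite variance. The moment condition of [9] then fails as well. We now replace the series by a multiple of its largest term.

Fix $\eta\in(0,1]$ and $x,w>0$, and put

$$\gamma=1+\eta,\qquad U=\frac{40x}{\eta^2},\qquad J=\Big\lceil\frac{\ln(40/\eta^2)}{\ln\gamma}\Big\rceil,\qquad C_\eta=2+\frac{16}\eta+J.$$

### A. Statistical Service Curve for Long Time Scales

The maximal ergodic inequality [15] states that every stationary non-negative sequence $\xi_1,\xi_2,\dots$ satisfies

$$\mathsf P\Big[\sup_{m\ge1}\frac1m\sum_{j=1}^m\xi_j>f\Big]\le\frac{\mathsf E[\xi_1]}f,\qquad f>0.$$

It does not require ergodicity.

Let $K=\lfloor4x/(\eta w)\rfloor$, $B=x+Kw$ and $p=\mathsf P[N(0,B)\le K]$. Then

$$B\le\frac{5x}\eta=\frac{\eta U}8,\qquad B<\Big(1+\frac\eta4\Big)(K+1)w.$$

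Cut the time before $t$ into blocks of length $B$, and let $\xi_j$ indicate the event $N(t-jB,t-(j-1)B)\le K$. Except with probability $8p/\eta$, for every $m$ at most a fraction $\eta/8$ of the first $m$ blocks have $\xi_j=1$.

For $u\ge U$, the interval $[t-\gamma u,t]$ contains $m=\lfloor\gamma u/B\rfloor\ge(1+7\eta/8)u/B$ blocks. Outside the exceptional event, (3) gives

$$N(t-\gamma u,t)\ge\Big(1-\frac\eta8\Big)m(K+1)\ge\frac{(1-\eta/8)(1+7\eta/8)}{1+\eta/4}\,\frac uw\ge\Big(1+\frac\eta4\Big)\frac uw.$$

The last step is equivalent to $\eta/4\ge11\eta^2/64$. We obtain

$$\mathsf P\Big[\exists u\ge U:\ N(t-\gamma u,t)<\Big(1+\frac\eta4\Big)\frac uw\Big]\le\frac{8p}\eta.\tag{8}$$

### B. Periodic Updates

We bound $P_{\sup}(\gamma x,\gamma w)$ by a multiple of $\Lambda=\Lambda(x,w)$. If $x\le w$, then $\Lambda=1$, so assume $x>w$ and write $u_k=x+(k-2)w$. By (4), a violation at time $t$ implies one of the events

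$$E_k=\{N(t-\gamma u_k,t)<k\},\qquad k\ge1.$$

We divide them into three classes.

- The event $E_1$ has probability at most $\bar F_1(u_1)\le\Lambda$.
- Sort the indices $k\ge2$ with $u_k<U$ into $J$ groups according to $u_k\in[\gamma^jx,\gamma^{j+1}x)$, $0\le j<J$. If $k'$ is the largest index of a group, each member $k$ has $\gamma u_k>u_{k'}$ and $k\le k'$. So $E_k$ implies $N(t-u_{k'},t)<k'$, and each group contributes at most $\Lambda$.
- If $u_k\ge U$, then $E_k$ implies $N(t-\gamma u_k,t)\le k-1<u_k/w$ and hence the event in (8). Moreover, $p\le\bar F_{K+2}(x+Kw)\le\Lambda$.

Adding these contributions gives

$$P_{\sup}(\gamma x,\gamma w)\le(1+J+8/\eta)\,\Lambda(x,w).\tag{9}$$

### C. Sharpness of the Constant

We construct a link for which a constant of this order is needed. Let $\eta\le1/20$, $l=w=1$, $b=1/\eta$ and $x=b+2$. Put

$$M=1+\Big\lfloor\frac{\ln(1/(16\eta))}{\ln(1+10\eta)}\Big\rfloor,\qquad z_j=2b(1+10\eta)^j,\qquad e_j=2\eta z_j,\qquad 0\le j<M.$$

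Then $4\le e_j\le b/4$.

A *pattern* of type $j$ lasts $z_j$. It begins and ends with an outage of length $b/2+e_j$ and has rate 1 in between. It is followed by a period of length $2z_j$ at rate 2. Choose $j$ uniformly at random and repeat this cycle forever, with a uniform phase. The resulting rate process is stationary.

The *deficit* of a time window is its length minus its service. The $k$th term of $\Lambda(x,w)$ is the probability that a window of length $b+k$ has deficit greater than $b$. A window that meets two patterns has no positive deficit, and a single outage is shorter than $b$. A deficit above $b$ therefore requires the window to meet both outages of one pattern. The deficit then equals

$$b+2e_j-\alpha-\alpha',$$

where $\alpha,\alpha'$ are the distances of the window's endpoints from the corresponding endpoints of the pattern.

It follows that $\alpha+\alpha'<2e_j$. The window length thus lies in $((1-4\eta)z_j,(1+4\eta)z_j)$, and these ranges are disjoint for different $j$. Its right endpoint lies in a set of measure $4e_j$ per cycle. Hence

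$$\Lambda(x,w)\le\frac1M\cdot\frac{4e_j}{3z_j}=\frac{8\eta}{3M}.$$

Now use the interval $\gamma$ and the threshold $\gamma x$, and let $t$ be large. The windows in (4) have lengths $u\in(\gamma(b+k),\gamma(b+k+1)]$, spaced by $\gamma$. One of them has $u\in(z_j-\gamma,z_j]$. If $t$ is within $e_j/4$ of the end of a pattern, this window has $\alpha+\alpha'<e_j/2+2\le e_j$. Since $e_j\ge\eta z_j+1$, its service is less than

$$u-b-e_j\le u/\gamma-b-1\le k.$$

This is a violation, so $P_{\sup}(\gamma x,\gamma w)\ge(e_j/2)/(3z_j)=\eta/3$. The ratio to $\Lambda(x,w)$ is at least $M/8$. Together with (5) and (9), this proves our main result.

**Theorem 1.** *For periodic updates in any stationary network, all $x,w>0$ and all $\eta\in(0,1]$,*

$$\Lambda(x,w)\le P_{\sup}(x,w)\le C_\eta\,\Lambda\Big(\frac x{1+\eta},\frac w{1+\eta}\Big).$$

*In particular, the smallest age bound that holds at all times with violation probability $\varepsilon\in(0,1)$ lies between $X_\varepsilon(w)$ and $(1+\eta)X_{\varepsilon/C_\eta}(w/(1+\eta))$. For $\eta\le1/20$, no constant smaller than $\ln(1/(16\eta))/(80\eta)$ can replace $C_\eta$, even for single links.*

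Thus the worst-case formula (6), evaluated on pointwise quantiles, is a statistical bound up to these losses. The constant is not optimized. For example, $C_1=24$ and $C_{0.1}=250$. For a light-tailed link at moderate $\varepsilon$, a martingale bound may be numerically smaller. For Markov links and suitable $w$, however, both losses disappear as $x\to\infty$.

### D. Markov Channels

A *Markov network with outages* has independent links. The rate of link $h$ is a function of a stationary, irreducible, finite-state continuous-time Markov chain $Z_h$ with generator $Q_h$. Let $R_h$ be the diagonal matrix of its rates. Each link has a state of positive rate, and at least one link has a state of rate zero.

*Parameters.* For $\theta\ge0$, let $-\psi_h(\theta)$ be the Perron eigenvalue of $Q_h-\theta R_h$. The function $\psi_h$ is continuous and increases strictly from zero to a limit $\lambda_h$. The Perron eigenvalue lies between the largest diagonal entry and the largest row sum, so $\lambda_h$ is finite exactly if the link has a state of rate zero.

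Let $\lambda=\min_h\lambda_h$ and $\kappa_h=\psi_h^{-1}$. If $\lambda_h>\lambda$, then $\kappa_h$ is bounded on $[0,\lambda]$. Otherwise $\kappa_h(\lambda-\delta)$ diverges as $\delta\downarrow0$. It is a continuous root of the polynomial $\det(Q_h-\kappa R_h+(\lambda-\delta)I)$, so by Puiseux's theorem it is asymptotic to a positive constant times a negative power of $\delta$. Taking the fastest divergence, we find $\nu>0$ and numbers $a_h\ge0$, not all zero, with

$$l\,\kappa_h(\lambda-\delta)=(a_h+o(1))\,\delta^{-\nu}.\tag{10}$$

Define

$$\beta=\frac\nu{1+\nu},\qquad g_0(a)=\inf_{s>0}\{s+as^{-\nu}\}=(1+\nu)\nu^{-\beta}a^{1-\beta},$$

$$a(k)=\sum_ha_h+(k-1)\max_ha_h,\qquad g(k)=g_0(a(k)).$$

The function $g$ is strictly increasing and strictly concave on $[1,\infty)$. Consequently

$$0<\omega_-:=\frac{g(3)-g(2)}\lambda<\omega_+:=\frac{g(2)-g(1)}\lambda.$$

*Upper bound on $\bar F_k$.* Let $v>0$ be a right Perron eigenvector for link $h$. For $i\ne j$, the eigenvalue equation gives $(Q_h)_{ij}v_j\le(\theta R_h-Q_h)_{ii}v_i$. By irreducibility, $\chi(\theta)=\max v/\min v$ grows at most polynomially in $\theta$.

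The process $v_{Z_h(t)}e^{-\theta S_h(0,t)+\psi_h(\theta)t}$ is a martingale. Evaluate it at time $y$, or stop it at $\Phi_h^j(0)$ and apply Fatou's lemma. From every initial state,

$$\chi(\theta)^{-1}\le\mathsf E\big[e^{-\theta S_h(0,y)+\psi_h(\theta)y}\big]\le\chi(\theta),\qquad\mathsf E\big[e^{\psi_h(\theta)\Phi_h^j(0)}\big]\le\chi(\theta)e^{\theta jl}.\tag{11}$$

The maximum in (2) has at most $k^{H-1}$ terms. In each term, the starting time at link $h$ depends only on the earlier links. We can therefore apply (11) link by link, with $\theta=\kappa_h(\lambda-\delta)$. Since $\sum_hk_ha_h\le a(k)$, Chernoff's bound and (10) give

$$\bar F_k(y)\le k^{H-1}\exp\big\{-(\lambda-\delta)y+(1+o(1))\,a(k)\,\delta^{-\nu}\big\}.\tag{12}$$

Here $o(1)$ tends to zero with $\delta$, uniformly in $k$ and $y$. Taking $\delta=sy^{\beta-1}$ and minimizing over $s$ yields $\ln\bar F_k(y)\le-\lambda y+(g(k)+o(1))y^\beta$ for fixed $k$.

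*Lower bound on $\bar F_k$.* We adapt the Gärtner–Ellis argument [16]. Take a link with $a_h>0$, in any initial state, and put $Y=S_h(0,y)/l$. Inverting (10) gives $\lambda-\psi_h(\theta)\sim(a_h/(l\theta))^{1/\nu}$ as $\theta\to\infty$. By (11), for each $r>0$,

$$\mathcal L(r):=\mathsf E\big[e^{-ry^\beta Y}\big]=\exp\{-\lambda y+(\phi(r)+o(1))y^\beta\},\qquad\phi(r)=(a_h/r)^{1/\nu}.$$

Fix an integer $j\ge1$ and numbers $z,\zeta>0$ with $z+\zeta<j$. Choose $r$ with $\phi'(r)=-z$. For $0<\xi<r$, the parts of $\mathcal L(r)$ on $\{Y\ge z+\zeta\}$ and on $\{Y\le z-\zeta\}$ are at most

$$e^{-\xi(z+\zeta)y^\beta}\mathcal L(r-\xi)\qquad\text{and}\qquad e^{\xi(z-\zeta)y^\beta}\mathcal L(r+\xi).$$

For sufficiently small fixed $\xi$, both are $o(\mathcal L(r))$. Hence, for large $y$,

$$\mathsf P[Y<j]\ge\tfrac12e^{r(z-\zeta)y^\beta}\mathcal L(r).$$

The substitution $s=\phi(r)$ shows that $rz+\phi(r)=g_0(za_h)$. Letting $\zeta\downarrow0$ and $z\uparrow j$ gives

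$$\ln\mathsf P[\Phi_h^j(0)>y]\ge-\lambda y+(g_0(ja_h)-o(1))y^\beta.$$

In (2), take $k_h=k$ at one link with maximal $a_h$, and $k_h=1$ elsewhere. Require each link with $a_h>0$ to take longer than $f_hy$, where $f_h=k_ha_h/a(k)$. The last bound holds for every initial state, so these probabilities can be multiplied. Since $\sum_hf_h=1$ and $\sum_hg_0(k_ha_h)f_h^\beta=g(k)$, we conclude that for fixed $k$

$$\ln\bar F_k(y)=-\lambda y+(g(k)+o(1))\,y^\beta.\tag{13}$$

The lower bound holds from every initial state of the links.

*The dominant term.* Let $w\sim\omega x^\beta$ with $\omega_-<\omega<\omega_+$. By (13),

$$\ln\bar F_1(x-w)=-\lambda x+(g(1)+\lambda\omega+o(1))x^\beta,$$

and $g(1)+\lambda\omega<g(2)$.

For $k\ge3$, use (12) with $\delta=sx^{\beta-1}$, where $s$ attains $g_0(a(3))$. As $a(k)$ is affine, $s+a(k)s^{-\nu}=g(3)+(k-3)g'(3)$. Thus

$$\bar F_k(x+(k-2)w)\le k^{H-1}\exp\Big\{-\lambda x+\big[g(3)-\lambda\omega-(k-3)(\lambda\omega-g'(3))+k\,o(1)\big]x^\beta\Big\},$$

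with $o(1)$ uniform in $k$. Concavity gives $\lambda\omega>g(3)-g(2)>g'(3)$. The bound is therefore summable in $k$, and $g(3)-\lambda\omega<g(2)$. For some $\zeta>0$ and all large $x$,

$$\mathcal R(x,w):=\sum_{k\ne2}\bar F_k(x+(k-2)w)\le e^{-\zeta x^\beta}\bar F_2(x).\tag{14}$$

Conversely, take any deterministic schedule and let $t-x$ decrease to a generation time. The event $k=2$ in (4) shows that $P_{\sup}(x)\ge\bar F_2(x)$. Finally, if $w\ge\omega x^\beta$ with $\omega>\omega_+$, then $\bar F_1(x-w)/\bar F_2(x)\to\infty$ by (13). If $w\le\omega x^\beta$ with $\omega<\omega_-$, the same holds for $\bar F_3(x+w)/\bar F_2(x)$. With (5), we have the following result.

**Theorem 2.** *In a Markov network with outages, every deterministic schedule has $P_{\sup}(x)\ge\bar F_2(x)$. As $x\to\infty$, periodic updates with $w\sim\omega x^\beta$ and $\omega_-<\omega<\omega_+$ achieve*

$$P_{\sup}(x,w)=(1+o(1))\,\bar F_2(x).$$

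*The ratio $P_{\sup}(x,w)/\bar F_2(x)$ diverges if $\limsup w/x^\beta<\omega_-$ or $\liminf w/x^\beta>\omega_+$.*

### E. Comparison for the On-Off Channel

The channel of [9] has rate $c$ when on and zero when off. It turns off at rate $\mu$ and on at rate $\lambda$, so $p_{\rm off}=\mu/(\lambda+\mu)$. Its eigenvalue equation is

$$c\,\theta=\psi+\frac{\mu\psi}{\lambda-\psi}.\tag{15}$$

Hence $\nu=1$, $\beta=1/2$ and $a_h=\lambda\mu l/c$.

Consider one such link. Put $y=\lambda(x-2l/c)>0$ and $m=2\mu l/c$, and let $\Pi_y,\Pi_m$ be independent Poisson variables with these means. A batch of two packets meets $\Pi_m$ exponential outages, and one more if it starts in the off state. Therefore

$$\bar F_2(x)=p_{\rm off}\,\mathsf P[\Pi_m=\Pi_y]+\mathsf P[\Pi_m>\Pi_y].$$

We have $\mathsf P[\Pi_m-\Pi_y=j]=e^{-y-m}(m/y)^{j/2}I_j(2\sqrt{my})$, where the modified Bessel functions satisfy $I_j\le I_0$ and $I_0(z)\sim e^z/\sqrt{2\pi z}$. It follows that

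$$\bar F_2(x)\sim\frac{p_{\rm off}\,e^{-(\sqrt y-\sqrt m)^2}}{2\sqrt\pi\,(my)^{1/4}}.\tag{16}$$

The bounds of [9] and of [10, Cor. 3], at the worst phase, are at least the probability that $ru-S_1(t-u,t)>b$ for some $u\ge0$. Here $r>0$ is their envelope rate and $0\le b\le rx-2l$. This probability is one unless $r$ is below the mean rate. In that case choose $\theta>0$ with $\psi(\theta)=r\theta$.

The chain is reversible, and $ru-S_1(t-u,t)$ is continuous, drifts to $-\infty$, and rises only in the off state. Optional stopping of the martingale behind (11) shows that, starting from the off state, it exceeds $b$ with probability $e^{-\theta b}$. Using (15), both bounds are therefore at least

$$p_{\rm off}\,e^{2\theta l-\psi(\theta)x}\ge p_{\rm off}\,e^{-(\sqrt y-\sqrt m)^2}.$$

By (16), for every choice of $w$ and of the envelope, they exceed the optimum of Theorem 2 by a factor of at least $(2\sqrt\pi-o(1))(my)^{1/4}$.

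## IV. Random Updates

### A. Poisson Arrivals

Let the updates be Poisson with mean spacing $w$. Let $\Pi(\cdot)$ be a Poisson process of rate $1/w$ and $R$ an exponential variable of mean $w$, both independent of the links. Define

$$\Lambda_{\rm P}(x,w)=\max\Big\{\mathsf P[G_1(0)+R>x],\ \sup_{v\ge0}\mathsf P[N(0,x+v)\le\Pi(v)]\Big\}.$$

The first term is the probability of the event $k=1$ in (4). For the second, suppose $j$ updates fall in $[t-x-v,t-x)$ and $N(t-x-v,t)\le j$. Then (4) holds with $k=j+1$. Hence $P_{\sup}(x)\ge\Lambda_{\rm P}(x,w)$.

For the upper bound, use the spacing $\gamma w$ and the threshold $\gamma x$, and abbreviate $\Lambda_{\rm P}=\Lambda_{\rm P}(x,w)$. Extend the update process to negative times, and let $\Pi(v)$ count the updates in $[t-\gamma(x+v),t-\gamma x)$.

The event $k=1$ has probability $\mathsf P[G_1(0)>\gamma(x-R)]\le\Lambda_{\rm P}$. Any other event in (4) implies

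$$N(t-\gamma u,t)\le\Pi(u-x)\quad\text{for some }u\ge x.$$

If $u\in[\gamma^jx,\gamma^{j+1}x)$, the inequality $N(t-u',t)\le\Pi(u'-x)$ follows for $u'=\gamma^{j+1}x$. The values $u<U$ thus contribute at most $J\Lambda_{\rm P}$.

For $u\ge U$, either the event in (8) occurs or $\Pi(u-x)\ge(1+\zeta)u/w$, where $\zeta=\eta/4$. A Poisson variable with integer mean $K$ is at least $K$ with probability at least $1/2$ [17]. Hence $p\le2\Lambda_{\rm P}$, and (8) contributes at most $16\Lambda_{\rm P}/\eta$.

In the remaining case, the mean-one martingale $(1+\zeta)^{\Pi(v)}e^{-\zeta v/w}$ reaches $e^{x/w}$, because

$$\big[(1+\zeta)\ln(1+\zeta)-\zeta\big]\frac uw\ge\frac{\zeta^2}{2(1+\zeta)}\,\frac Uw\ge\frac xw.$$

By Doob's inequality, this has probability at most $e^{-x/w}=\mathsf P[R>x]\le\Lambda_{\rm P}$. The contributions add up to $C_\eta\Lambda_{\rm P}$.

**Theorem 3.** *For Poisson updates with mean spacing $w$, independent of a stationary network, all $x>0$ and all $\eta\in(0,1]$,*

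$$\Lambda_{\rm P}(x,w)\le P_{\sup}(x)\le C_\eta\,\Lambda_{\rm P}\Big(\frac x{1+\eta},\frac w{1+\eta}\Big).$$

### B. Arbitrary Update Processes

Now let the generation times be arbitrary but independent of the links, and condition on them. Fix $0<\varepsilon<1$ and $x<\Gamma_\varepsilon$. Call $s>0$ *good* if the conditional probability of $\Delta(s+x)>x$ is at most $\varepsilon$. Let $n(s)$ be the first packet generated at or after $s$. By (4), a good $s$ satisfies

$$s+x-T_A(n(s)-k+1)\ge q_\varepsilon(k),\qquad1\le k\le n(s).\tag{17}$$

For $k=1$, this places $s$ at most $d=x-q_\varepsilon(1)$ before $T_A(n(s))$. If $d<0$, no point is good and $P_{\rm av}(x)\ge\varepsilon$.

Assume $d\ge0$. By (7), there is $k\ge2$ with $s_k>d$. Equivalently, $v:=q_\varepsilon(k)-x>(k-2)d$.

Consider a good $s\in(T_A(j),T_A(j)+v)$. It has $n(s)\ge j+1$, and $n(s)\ge j+k-1$ would contradict (17). So $s$ is at most $d$ before one of the packets $j+1,\dots,j+k-2$. The good points in this interval therefore have measure at most $(k-2)d$.

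Divide time into cycles. A cycle that starts at $z$ ends at $T_A(n(z))+v$. If $T_A(n(z))=\infty$, no later point is good. Otherwise the good points in $[z,T_A(n(z))]$ have some measure $d'\le d$, and the good fraction of the cycle is at most

$$\frac{d'+(k-2)d}{d'+v}\le\frac{(k-1)d}{d+v}=\frac d{s_k}.$$

Allowing for one incomplete cycle, the good points in $[0,T]$ have measure at most $Td/s_k+(k-1)d$. This bound does not depend on the realization, so $P_{\rm av}(x)\ge\varepsilon(1-d/s_k)$. We take the supremum over $k$ and use $d/w_\varepsilon\le x/\Gamma_\varepsilon$. The resulting lower bound is matched by Theorem 1 and (7).

**Theorem 4.** *In a stationary network, every update process that is independent of the links satisfies*

$$P_{\rm av}(x)\ge\varepsilon\Big(1-\frac x{\Gamma_\varepsilon}\Big),\qquad x>0,\quad0<\varepsilon<1.$$

*Let $\Delta_\varepsilon^*$ be the infimum of the thresholds at which some such process has violation probability at most $\varepsilon$, measured by either $P_{\rm av}$ or $P_{\sup}$. For $0<\varepsilon<\eta<1$,*

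$$(1-\eta)\,\Gamma_{\varepsilon/\eta}\le\Delta_\varepsilon^*\le(1+\eta)\,\Gamma_{\varepsilon/C_\eta}.$$

*When it is finite, the upper bound is achieved by periodic updates with $w=(1+\eta)w_{\varepsilon/C_\eta}$.*

Since $\Gamma_\varepsilon\uparrow\Gamma_0$ as $\varepsilon\downarrow0$, no such process has a worst-case age below $\Gamma_0$. When $\Gamma_0$ is finite, the interval $w_0$ is therefore exactly optimal in the worst case.

### C. Markov Channels on Time Average and with Feedback

Consider a Markov network with outages. Put

$$\mathcal I(x)=\int_x^\infty\bar F_2(y)\,dy=\mathsf E[(G_2(0)-x)_+].$$

We have $\mathcal I(x)\ge\bar F_2(x+1)$. Integrating (12) gives the matching upper estimate, so

$$\ln\mathcal I(x)=-\lambda x+(g(2)+o(1))x^\beta.\tag{18}$$

For periodic updates, average the event $k=2$ of (4) over the phase and bound the others by $\mathcal R$. By (14) and (18), for $w\sim\omega x^\beta$ with $\omega_-<\omega<\omega_+$,

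$$P_{\rm av}(x,w)\le\frac{\mathcal I(x)}w+\mathcal R(x,w)=(1+o(1))\frac{\mathcal I(x)}w.\tag{19}$$

For the converse, condition on an update process that is independent of the links. Let $t-x$ range over a gap of length $z$ between consecutive updates. By the events $k=1$ and $k=2$ of (4), the average violation probability is at least each of

$$W_1(z)=\frac1z\int_0^z\bar F_1(x-u)\,du,\qquad W_2(z)=\frac1z\int_0^z\bar F_2(x+u)\,du.$$

The function $W_1$ is non-decreasing and $W_2$ is non-increasing. For any $z_0>0$, every gap therefore has average at least $\min\{W_1(z_0),W_2(z_0)\}$. The bound $W_1$ also applies to the two end pieces of an observation interval. End pieces shorter than $z_0$ do not affect the limit. Thus

$$P_{\rm av}(x)\ge\min\{W_1(z_0),W_2(z_0)\}.\tag{20}$$

Take $z_0=\omega x^\beta$. For every $\omega>0$, (18) gives $W_2(z_0)\sim\mathcal I(x)/z_0$. For $\omega>\omega_+$, we have $W_1(z_0)\ge\bar F_1(x-z_0+1)/z_0$, and its ratio to $\mathcal I(x)$ diverges by (13). Letting $\omega\uparrow\omega_+$ in (19) and $\omega\downarrow\omega_+$ in (20) determines the optimum. Periodic updates have $P_{\rm av}(x,w)\ge\max\{W_1(w),W_2(w)\}$, so they can attain it only if $w\sim\omega_+x^\beta$.

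Finally, allow *causal* policies. Their generation times are stopping times of a filtration in which the joint link state is Markov. Such policies may use acknowledgments, past and current channel states, and private randomness. The links remain lossless and fcfs.

Let $p_x$ be the minimum of $\mathsf P[G_2(0)>x+1]$ over initial states. Given $t_0\ge0$, let $\sigma=T_A(n)$ be the first generation time at or after $t_0$.

- If $\sigma>t_0+x+1$, the age exceeds $x$ throughout $(t_0+x,t_0+x+1)$.
- Otherwise, by the strong Markov property, $G_2(\sigma)>x+1$ has conditional probability at least $p_x$. On this event (1) gives $T_D(n+1)>\sigma+x+1$, so the age exceeds $x$ throughout $(\sigma+x,\sigma+x+1)$.

The expected violation time in $[t_0+x,t_0+2x+2]$ is therefore at least $p_x$. Hence $P_{\rm av}(x)\ge p_x/(x+2)$. The lower bound in (13) applies to $p_x$, and Theorem 2 matches it. Inverting the expansion gives the second part of the following result.

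**Theorem 5.** *Consider a Markov network with outages.*

*(a) Over all update processes that are independent of the links, as $x\to\infty$,*

$$\inf P_{\rm av}(x)\sim\frac{\mathsf E[(G_2(0)-x)_+]}{\omega_+x^\beta}.$$

*Periodic updates with a suitable $w=w(x)$ attain this asymptotically, and every such choice satisfies $w\sim\omega_+x^\beta$.*

*(b) Let $L=\ln(1/\varepsilon)$. Over all causal policies, and under either $P_{\rm av}$ or $P_{\sup}$, the smallest threshold with violation probability at most $\varepsilon$ is*

$$\frac L\lambda+(1+o(1))\,\frac{g(2)}\lambda\Big(\frac L\lambda\Big)^\beta,\qquad\varepsilon\to0.$$

*Periodic updates without feedback attain both terms.*

For $H$ identical on-off links, $g(k)=2\sqrt{(H+k-1)\lambda\mu l/c}$. The optimal threshold and the interval of part (a) are then

$$\frac L\lambda+\frac{2+o(1)}\lambda\sqrt{\frac{(H+1)\mu lL}c}\qquad\text{and}\qquad w\sim2\big(\sqrt{H+1}-\sqrt H\big)\sqrt{\frac{\mu lx}{\lambda c}}.$$

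A stricter reliability target thus calls for less frequent updates. These expansions hold for fixed $H$, and lower-order terms can matter at moderate $\varepsilon$.

## V. Priority Scheduling

Suppose packets of other flows have preemptive-resume priority over the updates. The rate left to the updates at a link is the channel rate multiplied by the indicator that no higher-priority work is present. The updates do not influence this rate.

Assume that the higher-priority queues are in a steady state, jointly stationary with the channels, and leave unbounded service at each link. The leftover rates then form a stationary network, and Theorems 1, 3 and 4 apply to updates that are independent of these rates. This includes stable systems with the randomly phased periodic cross flows or the Poisson cross flows of [9]. Cross flows may traverse several links, since dependence between links is allowed. Only the interval of the observed flow is stretched by $1+\eta$. Theorems 2 and 5 need not apply, because the leftover rates are generally not driven by independent finite-state chains.

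## VI. Conclusions

For fixed-length packets in stationary lossless fcfs tandems, the age tail of periodic and Poisson updates is determined by its worst single time scale, up to a stretch of $1+\eta$ and a factor depending only on $\eta$. The quantiles of batch delivery times give an explicit update interval that is near-optimal among all update processes independent of the links. For independent Markov links with outages, the delivery time of two packets determines the optimal violation probability asymptotically. Packet loss, variable packet lengths and non-stationary service are not covered by these results.

## References

[1] S. Kaul, M. Gruteser, V. Rai, and J. Kenney, "Minimizing age of information in vehicular networks," in *Proc. IEEE SECON*, 2011.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

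[4] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019.

[5] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

[6] A. Zhong, Z. Li, T. Tang, D. Wu, R. Wang, and Y. Jiang, "A probabilistic bound for peak age of information guarantee," arXiv:2208.03022, 2022.

[7] F. Ciucu and S. Mehri, "Poly-exp bounds in tandem queues," arXiv:2304.10162, 2023.

[8] W. Fan, J. Li, Y. Wu, Y. Huang, and M. Zhang, "Monotone refinement of stochastic packet-delay tail bounds via exact queue dynamics," arXiv:2611.40841, 2026.

[9] M. Noroozi and M. Fidler, "A min-plus model of age-of-information with worst-case and statistical bounds," arXiv:2112.11934, 2021.

[10] M. Fidler, J. Champati, J. Widmer, and M. Noroozi, "Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?" arXiv:2303.14035, 2023.

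[11] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals," *IEEE Trans. Commun.*, vol. 69, no. 1, 2021.

[12] N. G. Duffield and N. O'Connell, "Large deviations and overflow probabilities for the general single-server queue, with applications," *Math. Proc. Cambridge Philos. Soc.*, vol. 118, 1995.

[13] J. Liebeherr, A. Burchard, and F. Ciucu, "Delay bounds in communication networks with heavy-tailed and self-similar traffic," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[14] F. Baccelli and S. Foss, "Moments and tails in monotone-separable stochastic networks," *Ann. Appl. Probab.*, vol. 14, no. 2, 2004.

[15] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

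[17] H. Teicher, "An inequality on Poisson probabilities," *Ann. Math. Statist.*, vol. 26, no. 1, 1955.
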